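# A Short Construction of Representors in Pseudo-Sobolev Spaces with Application to Option Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The state price density estimator of Hlávka and Pešta rests on their representor theorem for pseudo-Sobolev spaces on the unit cube. We give a short proof of this theorem for every rank $m\ge1$ and all derivatives of order at most $m-1$ in each variable. The representors are written in closed form and verified by one application of the product rule. The $4m\times4m$ system for the univariate representor of a function value is solved at the same time. We also show that the finite-dimensional reduction of the constrained Call and Put problem is false as printed, and we prove a corrected version for $m\ge3$.

*Keywords and Phrases:* Sobolev spaces, representor, reproducing kernel, constrained regression, option price

*JEL classification:* C13, C14, G13

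---

Consider European Call and Put options with strike $K$ and expiry $T$, traded on day $t$. If $\rho$ is the state price density (SPD) and $r$ the interest rate, their prices are

$$Y(K)=e^{-r(T-t)}\int_0^\infty(S-K)_+\,\rho(S)\,dS,\qquad Z(K)=e^{-r(T-t)}\int_0^\infty(K-S)_+\,\rho(S)\,dS .$$

Either curve gives the discounted SPD after two differentiations (Breeden and Litzenberger, 1978). Building on Yatchew and Bos (1997) and Yatchew and Härdle (2005), Hlávka and Pešta (2006), henceforth HP, fit both curves by constrained least squares in a pseudo-Sobolev space.

Their estimators are computed from *representors*, the functions that express point evaluations as inner products. HP do not label a main theorem. We take it to be the representor theorem together with the exact form of the representors, their Theorems 1.2 and 1.3. We also treat the two optimization results built on it, their Theorems 2.1 and 3.2, and we keep these four numbers. Their asymptotic results are not considered.

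Existence of representors follows quickly from the Sobolev embedding and the Riesz theorem, but this says nothing about their form. For the form, the usual Green function argument integrates by parts repeatedly to reach a differential equation of order $2m$ with $4m$ side conditions. HP follow this route, distinguish even and odd $m$, and simplify the conditions by induction. Their answer is a column of the inverse of a $4m\times4m$ matrix.

Explicit formulas have a history of their own. Thomas-Agnan (1996) works with a different norm and covers $m=1,2$ on an interval. For the present norm on the real line, see Hegland and Marti (1986) and Novak et al. (2017); the formula in the latter paper uses the same angles as ours. The closest works concern a bounded interval: Watanabe et al. (2008) find the best Sobolev constant, and Yamada (2023) determines the reproducing kernel explicitly. We therefore claim no priority for having a closed formula. We have not had access to the proofs in these last two papers, so our comparison of proofs is with the Green function argument just described.

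The proof given here is a direct verification. It uses one trigonometric identity, the orthogonality of discrete sines, and the product rule. It needs no embedding theorem, Riesz theorem, repeated integration by parts, or parity distinction, and it handles all orders of derivative at once.

Section 1 states the representor theorems. Section 2 recalls the reduction of least squares to finite dimension, and Section 3 deals with Call and Put prices. Appendix A records the orthogonality relation, and Appendix B contains all proofs.

## 1 Pseudo-Sobolev Spaces

Fix integers $m,q\ge1$ and put $\mathcal Q^q=[0,1]^q$. Let $\mathcal C^m(\mathcal Q^q)$ consist of the real functions with continuous derivatives $D^\alpha f$ for all multiindices with $|\alpha|_\infty=\max_\nu\alpha_\nu\le m$.

**Definition 1.1 (Pseudo-Sobolev Space).** The Hilbert space $\mathcal H^m(\mathcal Q^q)$ is the completion of $\mathcal C^m(\mathcal Q^q)$ for the inner product

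$$\langle f,g\rangle=\sum_{|\alpha|_\infty\le m}\int_{\mathcal Q^q}D^\alpha f\,D^\alpha g\,dx .$$

As usual, its elements are regarded as functions, and their derivatives as weak derivatives.

### 1.1 Construction of Representors

For $k=1,\dots,m$, put

$$\theta_k=\frac{k\pi}{m+1},\qquad u_k(x)=e^{ix\cos\theta_k}\sinh(x\sin\theta_k).$$

Let $V_k$ be the complex span of the two exponentials $e^{\lambda x}$ with $\lambda=ie^{\pm i\theta_k}$. This space is invariant under translation and differentiation, and $u_k$ is half the difference of its two generators.

We usually omit the index $k$, and we write

$$\tau_j=u^{(j)}(0)=i^{\,j-1}\sin(j\theta),\qquad \mathsf S[X]=\frac{2}{m+1}\sum_{k=1}^mX_k .$$

The angles are chosen so that $\tau_0=\tau_{m+1}=0$.

**Lemma 1.1 (The Spaces $V_k$).** *A function $g\in V_k$ is determined by $g(0)$ and $g(1)$, and it satisfies*

$$\tau_1\,g^{(j+1)}=\tau_{j+1}\,g'+\tau_j\,g,\qquad j\ge0. \tag{1}$$

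**Theorem 1.2 (Representors and Their Exact Form).** *For $a\in[0,1]$ and $w\in\{0,\dots,m-1\}$, let $\psi_a^w$ equal $L$ on $[0,a]$ and $R$ on $[a,1]$, where*

$$
\begin{aligned}
L(x)&=(-1)^{w}\,\mathsf S\!\left[\sin\theta\;\frac{u^{(w+1)}(1-a)}{u(1)}\;u'(x)\right],\\[2pt]
R(x)&=(-1)^{w+1}\,\mathsf S\!\left[\sin\theta\;\frac{u^{(w+1)}(-a)}{u(-1)}\;u'(x-1)\right].
\end{aligned}\tag{2}
$$

*For $\mathbf a\in\mathcal Q^q$ and $\mathbf w\in\{0,\dots,m-1\}^q$, the product*

$$\psi_{\mathbf a}^{\mathbf w}(x)=\prod_{\nu=1}^q\psi_{a_\nu}^{w_\nu}(x_\nu)$$

*is the unique element of $\mathcal H^m(\mathcal Q^q)$ such that*

$$\langle\psi_{\mathbf a}^{\mathbf w},f\rangle=D^{\mathbf w}f(\mathbf a)\qquad\text{for all }f\in\mathcal H^m(\mathcal Q^q). \tag{3}$$

*In particular, each factor is the corresponding representor in $\mathcal H^m[0,1]$.*

*Remark 1.1.* For $m=1$ we have $u=\sinh$, and (2) gives the familiar kernel $\cosh(x)\cosh(1-a)/\sinh 1$ for $x\le a$.

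Now let $\varphi_1,\dots,\varphi_{2m}$ be any real basis of the solutions of

$$\sum_{j=0}^m(-1)^j\varphi^{(2j)}=0. \tag{4}$$

HP use the real and imaginary parts of the exponential solutions. With that choice, the system below is their system (10)–(13).

**Theorem 1.3 (Coefficients of the Representor).** *Let $w=0$ and $a\in[0,1]$. The functions (2) have expansions $L=\sum_{l=1}^{2m}\gamma_l\varphi_l$ and $R=\sum_{l=1}^{2m}\gamma_{2m+l}\varphi_l$. Their coefficients form the unique solution of the $4m$ linear equations*

$$L^{(m-j)}(0)+(-1)^jL^{(m+j)}(0)=0,\qquad j=0,\dots,m-1, \tag{5}$$

$$R^{(m-j)}(1)+(-1)^jR^{(m+j)}(1)=0,\qquad j=0,\dots,m-1, \tag{6}$$

$$(L-R)^{(j)}(a)=\begin{cases}0,& j=0,\dots,2m-2,\\ (-1)^{m-1},& j=2m-1.\end{cases} \tag{7}$$

## 2 General Least Squares

Once representors are available, a projection makes penalized least squares finite-dimensional. This argument goes back to Kimeldorf and Wahba (1971). We state it in a form that allows constraints.

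**Theorem 2.1 (Infinite to Finite).** *Let $e_1,\dots,e_N$ be elements of a real Hilbert space $H$ with Gram matrix $G$, and put $Ef=(\langle e_l,f\rangle)_{l=1}^N$. Let $Q:\mathbb R^N\to[0,\infty)$ be convex, let $C\subset\mathbb R^N$ be closed and convex with $0\in C$, and let $\chi>0$. Then*

$$\min_{f\in H,\;Ef\in C}\big\{Q(Ef)+\chi\|f\|^2\big\}=\min_{c\in\mathbb R^N,\;Gc\in C}\big\{Q(Gc)+\chi\,c^\top Gc\big\}.$$

*The left side has a unique minimizer. It equals $\sum_l\hat c_le_l$ for every minimizer $\hat c$ of the right side.*

Theorem 2.1 of HP is the case $H=\mathcal H^m(\mathcal Q^q)$, $e_l=\psi^{\mathbf 0}_{\mathbf x_l}$, $C=\mathbb R^N$ and $Q(v)=N^{-1}(\mathbb Y-v)^\top\Sigma^{-1}(\mathbb Y-v)$, with $\Sigma$ positive definite.

## 3 Application to Option Prices

Take $q=1$ and $m\ge3$, so that second derivatives have point values. Let $\mathbb Y$ and $\mathbb Z$ be the observed Call and Put prices, and let $\mathbf x_\alpha$ and $\mathbf x_\beta$ list their distinct strikes in $[0,1]$. The zero–one matrices $\Delta$ and $\Theta$ assign each observation to its strike.

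**Definition 3.1 (Call and Put Problem).** Given a positive definite matrix $\Sigma$ and $\chi,\eta>0$, minimize

$$\begin{pmatrix}\mathbb Y-\Delta f(\mathbf x_\alpha)\\ \mathbb Z-\Theta g(\mathbf x_\beta)\end{pmatrix}^{\!\top}\Sigma^{-1}\begin{pmatrix}\mathbb Y-\Delta f(\mathbf x_\alpha)\\ \mathbb Z-\Theta g(\mathbf x_\beta)\end{pmatrix}+\chi\|f\|^2+\eta\|g\|^2 \tag{8}$$

over $f,g\in\mathcal H^m[0,1]$, subject to

$$
\begin{aligned}
-1\le f'\le0,\quad f''\ge0&\qquad\text{at the Call strikes},\\
0\le g'\le1,\quad g''\ge0&\qquad\text{at the Put strikes},\\
f''=g''&\qquad\text{at the common strikes}.
\end{aligned}\tag{9}
$$

Theorem 3.2 of HP asserts that the minimum is unchanged if $f$ and $g$ are restricted to combinations of the representors $\psi_x^0$ at their strikes. A function orthogonal to these representors vanishes at the strikes, but its derivatives need not. Equation (182) of HP overlooks this, and the assertion itself fails.

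**Theorem 3.1 (Value Representors Do Not Suffice).** *Let $m\ge3$, $\Sigma=I$ and $\chi=\eta=1$. Suppose that one Call and one Put are observed, both with price $1$, at a common strike $a\le1$ sufficiently close to $1$. Then the minimum of (8) under (9) is at most $1$. Under the additional restriction $f,g\in\operatorname{span}\{\psi_a^0\}$, it exceeds $1$.*

The remedy is to include the representors of the constrained derivatives. Such terms are standard in kernel methods; see, for example, Rosasco et al. (2012) and Aubin-Frankowski and Szabó (2020).

**Theorem 3.2 (Call and Put Optimization, Corrected).** *For $m\ge3$, the problem in Definition 3.1 has a unique solution, and it has the form*

$$\hat f=\sum_{x\in\mathbf x_\alpha}\sum_{w=0}^2\hat c_{x,w}\,\psi_x^w,\qquad \hat g=\sum_{x\in\mathbf x_\beta}\sum_{w=0}^2\hat d_{x,w}\,\psi_x^w. \tag{10}$$

*Substituting these expansions in (8) and (9) gives a finite convex quadratic program with the same minimum.*

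The matrices of this program are explicit, since $\langle\psi_x^w,\psi_y^v\rangle=(\psi_x^w)^{(v)}(y)$ can be read from (2).

## 4 Conclusion

The spaces $V_k$ split the univariate construction into $m$ interpolation problems, each with two nodes. Identity (1) then makes the Sobolev integrand an exact derivative. This proves the representor theorem of HP in full and solves their linear system. Their unconstrained reduction holds as stated. Their Call and Put reduction becomes exact for $m\ge3$ once the representors of first and second derivatives are added.

## A Used Theorems

**Theorem A.1 (Orthogonality of Discrete Sines).** *For integers $j,l\ge0$, with congruences taken modulo $2m+2$,*

$$\mathsf S[\sin j\theta\,\sin l\theta]=\mathbf 1_{\{j\equiv l\}}-\mathbf 1_{\{j\equiv-l\}} .$$

*Equivalently,*

$$\mathsf S[\tau_j\tau_l]=i^{\,j+l-2}\big(\mathbf 1_{\{j\equiv l\}}-\mathbf 1_{\{j\equiv-l\}}\big). \tag{11}$$

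## B Proofs

*Proof of Theorem A.1.* This is classical. The sum over $k=1,\dots,m$ is half the sum over $k=0,\dots,2m+1$. Write $2\sin j\theta\sin l\theta=\cos(j-l)\theta-\cos(j+l)\theta$. By the geometric series, $\sum_{k=0}^{2m+1}\cos n\theta_k$ equals $2m+2$ if $n\equiv0$, and $0$ otherwise. □

*Proof of Lemma 1.1.* An element of $V_k$ that vanishes at $0$ is a multiple of $u$, and $u(1)\ne0$. This proves the first claim.

It suffices to check (1) for $g(x)=e^{izx}$ with $z=e^{\pm i\theta}$. After cancelling a common factor, it reads

$$(z-z^{-1})\,z^{j+1}=(z^{j+1}-z^{-j-1})\,z-(z^j-z^{-j}),$$

and both sides equal $z^{j+2}-z^j$. □

*Proof of Theorem 1.2.*

**i) One variable.** For each $k$, define three elements of $V_k$:

$$d(x)=(-1)^wu^{(w+1)}(x-a),\qquad g_L(x)=d(1)\frac{u(x)}{u(1)},\qquad g_R(x)=-d(0)\frac{u(x-1)}{u(-1)} .$$

Then

$$g_L(0)=0,\qquad g_R(1)=0,\qquad g_L-g_R=d, \tag{12}$$

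where the last equality holds because its two sides agree at $0$ and $1$. Formula (2) says that $L=\mathsf S[\tau_1g_L']$ and $R=\mathsf S[\tau_1g_R']$. Both are real, since replacing $k$ by $m+1-k$ conjugates each summand.

By (12),

$$(L-R)^{(j)}(a)=(-1)^w\,\mathsf S[\tau_1\tau_{j+w+2}]. \tag{13}$$

For $0\le j\le m-1$ we have $2\le j+w+2\le2m$, so (13) vanishes by (11). Thus $\psi=\psi_a^w$ is of class $\mathcal C^{m-1}$ and piecewise smooth. It belongs to $\mathcal H^m[0,1]$: approximate $\psi^{(m)}$ in $L_2$ by continuous functions and integrate $m$ times with the initial values of $\psi$.

Put $P_j=\mathsf S[\tau_jg_L]$ to the left of $a$ and $P_j=\mathsf S[\tau_jg_R]$ to the right. On each side, (1) and $\tau_0=\tau_{m+1}=0$ give

$$\psi^{(j)}=P_{j+1}'+P_j,\qquad P_0=P_{m+1}=0 .$$

Hence, for $f\in\mathcal C^m[0,1]$,

$$\sum_{j=0}^m\psi^{(j)}f^{(j)}=\sum_{j=1}^m\big(P_j'f^{(j-1)}+P_jf^{(j)}\big)=\Big(\sum_{j=1}^mP_jf^{(j-1)}\Big)' .$$

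Integrate over $[0,a]$ and $[a,1]$. By (12), the terms at $0$ and $1$ vanish, and the two values of $P_j$ at $a$ differ by $\mathsf S[\tau_jd(a)]$. Since $d(a)=(-1)^w\tau_{w+1}$, relation (11) yields

$$\langle\psi,f\rangle=(-1)^w\sum_{j=1}^m\mathsf S[\tau_j\tau_{w+1}]\,f^{(j-1)}(a)=f^{(w)}(a).$$

The calculation includes $a=0$ and $a=1$, where one interval has length zero.

**ii) Several variables and completion.** The norm of a product $\prod_\nu h_\nu(x_\nu)$ is the product of the univariate norms. Approximating each factor therefore shows that $\psi_{\mathbf a}^{\mathbf w}\in\mathcal H^m(\mathcal Q^q)$.

Let $f\in\mathcal C^m(\mathcal Q^q)$. In $\langle\psi_{\mathbf a}^{\mathbf w},f\rangle$, first integrate over $x_q$ and sum over $\alpha_q$. By step i), this removes the last factor and replaces $f$ by $\partial_q^{w_q}f(\cdot,a_q)$. Repeating this for the other variables gives (3).

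By (2), $\|\psi_{\mathbf a}^{\mathbf w}\|$ is bounded in $\mathbf a$. The Cauchy–Schwarz inequality now gives $\sup|D^{\mathbf w}f|\le\text{const}\cdot\|f\|$ on $\mathcal C^m(\mathcal Q^q)$. Along a Cauchy sequence, all derivatives with $|\mathbf w|_\infty\le m-1$ therefore converge uniformly, so (3) passes to the completion.

Finally, the difference of two solutions of (3) is orthogonal to itself and hence zero. □

*Proof of Theorem 1.3.* The $2m$ numbers $\lambda=ie^{\pm i\theta_k}$ are distinct. For each of them, $-\lambda^2$ is an $(m+1)$-st root of unity other than $1$, so $\sum_{j=0}^m(-\lambda^2)^j=0$. Thus the complex solution space of (4) is $V_1\oplus\dots\oplus V_m$, which contains $L$ and $R$. Equation (7) is (13) with $w=0$, evaluated by (11).

For the same $\lambda$ we have $\lambda^{m-j}+(-1)^j\lambda^{m+j}=2i^{-j}\cos(j\theta_k)\,\lambda^m$. So if $h=\sum_kh_k$ with $h_k\in V_k$, then

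$$h^{(m-j)}+(-1)^jh^{(m+j)}=2i^{-j}\sum_{k=1}^m\cos(j\theta_k)\,h_k^{(m)}. \tag{14}$$

By (1), $\tau_1g^{(m+1)}=\tau_mg$ on $V_k$. For $h=L$, each $h_k^{(m)}$ is therefore a multiple of $g_L$ and vanishes at $0$. For $h=R$, it is a multiple of $g_R$ and vanishes at $1$. This proves (5) and (6).

For uniqueness, take a solution of the homogeneous system. Its two functions solve (4) and have the same derivatives of orders $0,\dots,2m-1$ at $a$, so they are one function $h$. The matrix $(\cos j\theta_k)_{0\le j<m,\,1\le k\le m}$ is invertible, because $\cos j\theta$ is a polynomial of degree $j$ in $\cos\theta$ and the numbers $\cos\theta_k$ are distinct. Hence (5), (6) and (14) force each $h_k^{(m)}$ to vanish at $0$ and $1$. Lemma 1.1 gives $h_k^{(m)}=0$, and then $h_k=0$ because its exponents are nonzero. □

*Proof of Theorem 2.1.* Let $M$ be the span of $e_1,\dots,e_N$. Orthogonal projection onto $M$ preserves $Ef$ and strictly decreases $\|f\|$ unless $f\in M$. So only $f\in M$ need be considered.

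On the finite-dimensional space $M$, the objective is continuous, strictly convex and coercive, and the feasible set is nonempty, closed and convex. There is thus exactly one minimizer. For $f=\sum_lc_le_l$ we have $Ef=Gc$ and $\|f\|^2=c^\top Gc$, which gives the finite problem. □

*Proof of Theorem 3.1.* The constants $f=g=\frac12$ satisfy (9) and give (8) the value $1$.

Write $\psi_a=\psi_a^0$. By (2), $\psi_1'(1)=\mathsf S[\sin^2\theta\;u''(1)/u(1)]$. This number is real, and the real part of $u''(1)/u(1)$ is $-\cos2\theta$. Theorem A.1 gives

$$\psi_1'(1)=-\mathsf S[\sin^2\theta\cos2\theta]=\tfrac12\,\mathsf S[\sin\theta\,(\sin\theta-\sin3\theta)]=\tfrac12 .$$

Formula (2) also shows that $\psi_a'(a)$ is continuous in $a$, so it is positive for $a$ near $1$.

Fix such an $a$ and put $\kappa=\psi_a(a)=\|\psi_a\|^2>0$. Suppose that $f=c\psi_a$ and $g=b\psi_a$ satisfy (9). The constraint $f'(a)\le0$ forces $c\le0$, so $(1-f(a))^2\ge1$. The value of (8) is then at least

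$$1+(1-b\kappa)^2+b^2\kappa\ \ge\ 1+\frac1{1+\kappa}\ >\ 1 .\qquad\square$$

*Proof of Theorem 3.2.* Give $H=\mathcal H^m[0,1]\times\mathcal H^m[0,1]$ the squared norm $\chi\|f\|^2+\eta\|g\|^2$. By Theorem 1.2, for $w=0,1,2$ the functionals $f^{(w)}(x)$ and $g^{(w)}(x)$ are represented by $(\psi_x^w/\chi,0)$ and $(0,\psi_x^w/\eta)$. Take these elements, at the Call and Put strikes respectively, as the $e_l$.

The first term of (8) is a nonnegative convex quadratic function of these functionals. The constraints (9) confine them to a closed convex polyhedron containing $0$. Theorem 2.1, with penalty weight $1$, gives uniqueness, the expansions (10), and the equality of the minima. □
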